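# Entropy and information capacity of Hamiltonian systems under a computable change of canonical coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

S. Kim gave a computable Hamiltonian system whose information capacity, measured on a cubic grid at times $t=0,1,2,\dots$, has no recursive bound. We ask whether such growth belongs to the system or to its coordinates. For every smooth computable Hamiltonian on $\mathbb R^{2n}$ with complete flow, we construct computable canonical coordinates in which, at integer times, the coarse-grained entropy and the capacity increase are computable and at most $\log(1+|t|)+O(1)$. The same coordinates serve all bounded computable densities with a computable logarithmic moment. They can be chosen to serve all real times if $\nabla H$ is polynomially bounded. At integer times the coefficient 1 is optimal: for one computable Hamiltonian on $\mathbb R^8$, no density and no partition into unit cells lowers it. Without the gradient bound, the result for real times fails. We give a computable planar system whose grid entropy is always finite, but whose time-averaged capacity eventually exceeds the busy beaver function for every partition into unit cells with finite initial entropy.

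## 1. Introduction

A Hamiltonian flow conserves fine-grained entropy, so entropy growth appears only after phase space is divided into cells. For chaotic systems the coarse-grained entropy often has a stage of linear growth [1]. Kozlov and Treschev [2] and Piftankin and Treschev [3] studied its behavior in time and under refinement of the cells.

Whether such a quantity can be calculated is a question of computable analysis [4], and simple dynamical systems are known to pose undecidable problems [5]. Kim [6,7] split the coarse-grained entropy into information and information capacity, and considered the additional capacity needed to retain the initial information. In [7] he gave a computable system on $\mathbb R^6$ for which this addition, at integer times, is not bounded by any recursive function. He stressed that these quantities depend on the partition. His example uses the cubic grid of one coordinate system.

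Hamiltonian mechanics has no preferred canonical coordinates. We therefore ask how much of the growth survives in the best ones. To our knowledge this minimization has not been studied. Kolmogorov–Sinai entropy and slow entropy [8] maximize over partitions, and they concern whole itineraries instead of the distribution at one time.

This article answers the question for smooth computable Hamiltonians with complete flows.

* At integer times, a computable canonical transformation makes entropy and capacity computable and at most $\log(1+|t|)+O(1)$, for all bounded computable densities with a computable logarithmic moment. This covers Kim's example. The same holds at real times if the gradient is polynomially bounded (Theorem 1).
* At integer times the coefficient 1 cannot be lowered, even with arbitrary measurable cells of unit volume (Theorem 2).
* In continuous time there is growth beyond every recursive function that no partition with finite initial entropy removes (Theorem 3).

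We use two classical ideas. One is Katok's approximation of permutations of cubes by Hamiltonian maps [9]; see [10] for a quantitative development. The other is the conjugation method of Anosov and Katok [11]. The weight in Section 4 is modeled on the tempered norms of Pesin theory. The use of separated packets with different speeds in Section 6 comes from [7].

## 2. Entropy, capacity and the choice of partition

Let $m$ be volume on $\mathbb R^{2n}$, let $\|z\|$ be the maximum norm, and put $D_r=[-r,r]^{2n}$. Logarithms are natural. A *partition* always means a measurable partition of phase space, up to null sets, into cells $C_1,C_2,\dots$ of volume 1. Other cell volumes reduce to this case by scaling. We write $\iota(z)=i$ for $z\in C_i$. The *grid* is the partition into unit cubes with integer vertices.

For a probability density $\rho$, let $P_j=\int_{C_j}\rho$, and let $\bar\rho$ equal $P_j$ on $C_j$. Let $\phi_t$ be the Hamiltonian flow, and let $Y$ be a random point whose density $\sigma$ is either $\rho$ or $\bar\rho$. With $\operatorname{Ent}$ denoting Shannon entropy, define

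$$S(t)=\operatorname{Ent}\big(\iota(\phi_tY)\big),\qquad \operatorname{Cap}(t)=\operatorname{Ent}\big(\iota(\phi_tY)\mid\iota(Y)\big).$$

For $\sigma=\rho$, $S(t)$ is the usual coarse-grained Gibbs entropy. For $\sigma=\bar\rho$ we obtain the quantities of [7]. In that case, with $a_{ij}(t)=m(C_i\cap\phi_tC_j)$, $S(t)$ is the entropy of the probabilities $\sum_ja_{ij}(t)P_j$, and

$$\operatorname{Cap}(t)=-\sum_jP_j\sum_ia_{ij}(t)\log a_{ij}(t)$$

is the capacity increase. The information part in [7] differs from $S(t)$ by a constant. **All three theorems hold for both choices of $\sigma$.**

When $S(0)<\infty$ we have

$$S(t)-S(0)\le\operatorname{Cap}(t)\le S(t).\tag{1}$$

For a density $f$, we write $\operatorname{Ent}(f)$ for the entropy of its cell probabilities. Entropy is nonnegative and concave. So for probability densities $\sigma,f$ and $\beta>0$,

$$\sigma\ge\beta f\quad\Longrightarrow\quad\operatorname{Ent}(\sigma)\ge\beta\operatorname{Ent}(f).\tag{2}$$

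The same implication holds for the conditional entropy $\operatorname{Cap}(t)$, which is also nonnegative and concave in the starting density.

Using the grid in new canonical coordinates $\Psi(z)$ amounts to using the partition $\Psi^{-1}(\text{grid})$ in the old ones. A mild change achieves little. If all cells have diameter at most $d$, each cell meets boundedly many grid cubes, and by volume each cube meets boundedly many cells. For $\sigma=\rho$ the two entropies then differ by a bounded amount. So the cells we seek cannot in general have uniformly bounded diameters.

## 3. Preliminaries on computability and canonical transformations

Computable numbers and functions are understood as in [4]. A smooth map is called computable if all its derivatives are computable, uniformly in their order.

**Definition 1.** A *computable Hamiltonian* is a smooth computable function on $\mathbb R^{2n}$ whose flow exists for all times. A *computable canonical transformation* is a smooth computable symplectic diffeomorphism of $\mathbb R^{2n}$ with computable inverse.

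**Definition 2.** A probability density $\rho$ is *admissible* if it is bounded, its integrals over rational boxes are uniformly computable, and

$$M_\rho=\int\rho(z)\log(2+\|z\|)\,dz$$

is a finite computable number.

For a computable vector field with computable derivative, the solution is computable from the time and the initial point throughout its interval of existence [12]. Applying this also to the variational equations, we see that the flow of a computable Hamiltonian is smooth and computable. Maxima and integrals of computable functions over rational boxes are computable [4].

The following is an effective form of Katok's lemma [9].

**Lemma 1.** *Let $\Sigma$ be a finite union of lattice cubes of rational side $\delta$, connected through common faces. Given a permutation $\pi$ of these cubes and a rational $\epsilon>0$, one can compute a canonical transformation, supported in the interior of $\Sigma$, that carries each cube $Q$ into $\pi(Q)$ apart from a set of total volume at most $\epsilon$.*

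*Proof.* Transpositions of adjacent cubes generate all permutations, and exceptional volumes add under composition. So it suffices to exchange two adjacent cubes.

Their union is a rectangle $|x|\le\delta$, $|x'|\le\delta/2$ in a plane of conjugate variables, times a cube in the other variables. For large $k$, the ovals

$$(x/\delta)^{2k}+(2x'/\delta)^{2k}=u,\qquad 0<u<1,$$

fill nearly all of the rectangle. Let $A(x,x')$ be the area enclosed by the oval through $(x,x')$. The flow of $A$ has period 1 and commutes with reflection in the center. Its time-$\frac12$ map is therefore this reflection, which exchanges the two halves.

Multiply $A/2$ by a cutoff in $u$ that vanishes near $0$ and $1$, and by a cutoff in the other variables supported inside their cube. Choose both to equal 1 on open sets of nearly full measure. The time-one map of the product is the required exchange. All choices are effective. ∎

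## 4. Coordinates with computable, logarithmic entropy

In this section the set $\mathcal T$ of observation times is one of the following:

* $\mathcal T=\mathbb Z$, with no further condition on $H$;
* $\mathcal T=\mathbb R$, provided $\|\nabla H(z)\|\le b(1+\|z\|)^b$ for some positive integer $b$.

The letter $c$ denotes constants that depend only on $n$ and, in the second case, on $b$.

**Theorem 1.** *Let $H$ be a computable Hamiltonian and let $\mathcal T$ be as above. There is a computable canonical transformation $\Psi$ such that, for the partition $\Psi^{-1}(\mathrm{grid})$ and every admissible $\rho$, the functions $S$ and $\operatorname{Cap}$ are computable on $\mathcal T$ and*

$$\operatorname{Cap}(t)\le S(t)\le\log(1+|t|)+c\,(M_\rho+\|\rho\|_\infty)\qquad(t\in\mathcal T).$$

The reason is that the volume swept out by a box grows at most linearly in time, however much the box is stretched. We express this by a weight, and then sort phase space according to that weight.

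Put $a=2n$ in the first case and $a=2n+b$ in the second. Let $W(r)=(1+r)^{2a}$ and

$$w(z)=\min_{s\in\mathcal T}\,(1+|s|)\,W(\|\phi_sz\|).$$

**Lemma 2.** *The function $w$ is continuous and computable, and $1\le w(z)\le W(\|z\|)$. For $t\in\mathcal T$ and $R\ge1$,*

$$w(\phi_tz)\le(1+|t|)\,w(z),\qquad m\{w\le R\}\le cR.\tag{3}$$

*A box containing $\{w\le R\}$ can be computed from $R$.*

*Proof.* Taking $s=0$ gives the upper bound. Hence only $|s|\le W(\|z\|)$ matters in the minimum, which gives continuity and computability. The first inequality in (3) follows from $1+|s-t|\le(1+|s|)(1+|t|)$. The last assertion follows from $\{w\le R\}\subset\bigcup_{|s|\le R}\phi_sD_R$.

For $T,r\ge1$ we claim that

$$m\Big(\bigcup_{s\in\mathcal T,\ |s|\le T}\phi_sD_r\Big)\le cTr^a.\tag{4}$$

For $\mathcal T=\mathbb Z$ this is Liouville's theorem. For $\mathcal T=\mathbb R$, a point of the union outside $D_r$ has the form $\phi_sx$ with $x\in\partial D_r$ and $|s|\le T$. The flow preserves volume, so the Jacobian of $(s,x)\mapsto\phi_sx$ is the normal component of the vector field at $x$. The area formula gives (4).

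If $w(z)\le R$, choose a minimizing $s$ and an integer $l$ with $2^l\le1+|s|<2^{l+1}$. Then $2^l\le R$ and $\phi_sz\in D_r$ for $r=(R/2^l)^{1/(2a)}$. By (4),

$$m\{w\le R\}\le c\sum_{1\le 2^l\le R}2^l(R/2^l)^{1/2}\le cR.\qquad∎$$

*Proof of Theorem 1.*

**Construction of $\Psi$.** Compute integers $0=R_0<R_1<\cdots$ such that $\{w\le2^r\}$ lies in the interior of $D_{R_r}$ for $r\ge1$. Let $\Sigma_r$ be the closed shell between $D_{R_{r-1}}$ and $D_{R_r}$. On it, $2^{r-1}\le w\le W(R_r)$.

Subdivide the unit cubes of $\Sigma_r$ into equal cubes $Q$, small enough that we can compute rationals $w_Q$ with $w\le w_Q\le2w$ on $Q$. List these cubes in nondecreasing order of $w_Q$. Cut the list into consecutive blocks $B_{r,1},B_{r,2},\dots$ of volume 1, and let $\omega_{r,i}$ be the least $w_Q$ in $B_{r,i}$.

The shell is connected through faces because $2n\ge2$. Lemma 1 gives a transformation supported inside $\Sigma_r$ that carries each block into its own unit cube, apart from a set $E_r\subset\Sigma_r$ with

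$$m(E_r)\log W(R_r)\le2^{-r}.$$

Let $\Psi$ equal this transformation on each shell. A bounded set meets finitely many shells, so $\Psi$ is a computable canonical transformation. Each new cell lies in one shell and agrees with one block outside $E_r$. Put

$$v=\sum_r\log W(R_r)\,1_{E_r},\qquad\text{so that}\qquad\int v\,dm\le1.$$

**Numbering the cells.** In any shell, all but the last of the blocks with $\omega_{r,i}\le R$ lie in $\{w\le R\}$. Such blocks occur only when $2^{r-1}\le R$. By (3) their total number is at most $cR$.

Number the cells in nondecreasing order of $\omega_{r,i}$, breaking ties lexicographically. This numbering is computable, and the cell of $B_{r,i}$ has number at most $c\,\omega_{r,i}$. Thus $\iota\le cw$ outside the exceptional sets, and $\iota\le cW(R_r)$ on $E_r$. In both cases

$$\log\iota\le\log w+v+c.\tag{5}$$

**Points in the same cell.** Replacing $\rho$ by $\bar\rho$ moves mass within cells. To control this, we show that for $y,z$ in one cell,

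$$\log w(y)\le c\log(2+\|z\|)+v(z)+v(y).\tag{6}$$

This is immediate if either point is exceptional. Otherwise both lie in one block $B_{r,i}$, with $i\le\iota(z)\le cW(\|z\|)$ and $R_{r-1}\le\|z\|$. The box $D_{R_{r-1}+i}$ contains at least $i$ unit cubes of $\Sigma_r$. Every small cube in them has $w_Q\le2W(R_{r-1}+i)$. Since the list is sorted, this bound holds throughout the first $i$ blocks. This proves (6).

**The entropy bound.** Let $Z$ have density $\rho$. If $\sigma=\rho$, take $Y=Z$. If $\sigma=\bar\rho$, take $Y$ uniform in the cell of $Z$. Write $\iota_t=\iota(\phi_tY)$. By (3), (5) and (6),

$$\log\iota_t\le\log(1+|t|)+F_t,\qquad F_t=c\log(2+\|Z\|)+v(Z)+v(Y)+v(\phi_tY).\tag{7}$$

The densities of $Z$, $Y$ and $\phi_tY$ are at most $\|\rho\|_\infty$. Hence $\mathbb EF_t\le cM_\rho+3\|\rho\|_\infty$.

Let $T=\lceil1+|t|\rceil$ and $X=\lceil\iota_t/T\rceil$, so that $X\le2e^{F_t}$. Given $X$, there are at most $T$ possible values of $\iota_t$. Gibbs' inequality with the probabilities $6/(\pi^2i^2)$ now gives

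$$S(t)\le\log T+\operatorname{Ent}(X)\le\log T+2\,\mathbb E\log X+\log(\pi^2/6).$$

Since $M_\rho\ge\log2$, this is the stated bound.

**Computability.** The probabilities $p_{ij}(t)=\Pr(\iota_t=i,\ \iota_0=j)$ are computable uniformly in $i,j,t$. To see this, replace the indicators of the grid cubes by continuous computable functions that are close in $L^1$. The error is controlled because $\Psi$ and $\phi_t$ preserve volume and $\rho$ is bounded. For $\sigma=\bar\rho$, apply this to the two factors of $p_{ij}=a_{ij}P_j$.

It remains to bound the tails effectively. The inequality $-p\log p\le-p\log q+q/e$, with $q=(ij)^{-2}$, gives

$$-\sum_{\max(i,j)>L}p_{ij}\log p_{ij}\le4\,\mathbb E\big(\log(\iota_0\iota_t)-\tfrac12\log L\big)^++\frac2L.\tag{8}$$

Say that a random variable $F\ge0$ has *effective tails* if $\mathbb E(F-L)^+\to0$ at a computable rate. This property is preserved by sums, constant multiples and domination.

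It holds for $\log(2+\|Z\|)$, because the computable integrals of $\rho\log(2+\|z\|)$ over $D_r$ increase to the computable number $M_\rho$. It holds uniformly in $t$ for the other terms of $F_t$, because $\int(v-\log W(R_r))^+dm\le2^{-r}$.

By (7), the right side of (8) tends to zero effectively, uniformly for bounded $t$. So $\operatorname{Ent}(\iota_0,\iota_t)$ is computable. The same argument with one index applies to $S(t)$. Finally $\operatorname{Cap}(t)=\operatorname{Ent}(\iota_0,\iota_t)-S(0)$. ∎

**Example.** Kim's Hamiltonian is $\sum_{k\ge0} k(e^{p_2}p_1q_1-q_2)\psi(q_3-k)$, where $\psi$ is a smooth computable cutoff. Its flow is complete, since $q_3$ is conserved and the other equations are solved successively as linear equations. His density is bounded and computable, with explicit exponential tail bounds, so it is admissible. Theorem 1 therefore removes both the noncomputability and the fast growth at the times $t=0,1,2,\dots$ considered in [7].

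## 5. Optimality of the logarithm

In this section we construct one system that attains the coefficient 1 for all densities and all partitions.

**Theorem 2.** *There is a computable Hamiltonian on $\mathbb R^8$ such that, for every probability density and every partition,*

$$\limsup_{t\to\infty,\ t\in\mathbb N}\frac{S(t)}{\log t}\ge1.$$

*If $S(0)<\infty$, the same holds for $\operatorname{Cap}(t)$.*

We make each orbit cross the initial region many times, at nearly independent instants. The label of a cell cannot carry much information about most of these instants, so no partition can follow the moving density.

Regard $\mathbb R^8$ as $T^*(\mathbb R^2\times\mathbb R^2)$. Polar coordinates in the two planes give canonical coordinates $(\theta_1,I_1,\theta_2,I_2,y,p_y)$ on an open set of full measure. Here $\theta_i\in\mathbb R/\mathbb Z$, and $y\in(0,\infty)^2$ is the pair of radii. The $I_i$ are multiples of the angular momenta, so they are smooth on all of $\mathbb R^8$.

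A *rotation* is a Hamiltonian $(a_1I_1+a_2I_2)\circ\Phi$, where $(a_1,a_2)\in\mathbb Q^2\setminus\{0\}$ and $\Phi$ is a computable canonical transformation.

**Lemma 3.** *Given a rotation $H$, integers $r\ge k\ge1$ and a rational $\delta>0$, one can compute a rotation $H'$, with flow $\phi'_t$, and an integer $N\ge k$ with the following properties.*

*(i) $\|H'-H\|_{C^k(D_r)}<\delta$.*

*(ii) Suppose probability densities $\sigma_0,\dots,\sigma_{N-1}$ satisfy $\int_{\phi'_tD_k}\min(\sigma_t,k)\ge\beta$ for every $t$. Then, for every partition,*

$$\frac1N\sum_{t=0}^{N-1}\min\big(\operatorname{Ent}(\sigma_t),\log N\big)\ge\Big(\beta-\frac3k\Big)\log N.$$

*Proof.* We may assume $\beta>3/k$. After conjugating and decreasing $\delta$, we may take $\Phi$ to be the identity and replace both boxes by one larger box $D$. A change of angles in $SL_2(\mathbb Z)$ gives canonical coordinates $(\theta_0,I_0,\theta,I,y,p_y)$ in which $H=\alpha I_0$ with $\alpha$ rational. Write $x=(\theta_0,I_0,y,p_y)$.

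**Parameters.** Let the integer $R$ bound $|I_0|,|I|,\|y\|,\|p_y\|$ on $D$. Put

$$V=\{x:\ |I_0|\le R,\ \|p_y\|\le R,\ y\in[y_0,R]^2\},$$

and let $|V|$ be its six-dimensional volume. Choose a small rational $y_0>0$ and a rational $u_0<1$ near 1 so that, for every positive even $K$, the set

$$D^*=\{x\in V,\ |I|\le R,\ |\sin\pi K\theta|\le u_0\}$$

satisfies $m(D\setminus D^*)\le k^{-2}$. This is possible because the length of $\{|\sin\pi K\theta|>u_0\}$ does not depend on $K$. Fix rationals $u_0<u_1<u_2<u_3<1$, put

$$R'=\frac{2R}{\pi\sqrt{1-u_1^2}},\qquad\Gamma=2|V|(R'+2),$$

and fix an even $K\ge k^2\Gamma$.

Let $\Theta_1,\dots,\Theta_K$ be the open arcs on which $\sin\pi K\theta$ is monotone. For a sufficiently small rational $\gamma\in(0,1/8)$, choose smooth computable cutoffs with values in $[0,1]$ as follows:

* $\psi_j(\theta)$ is supported in $\Theta_j$ and equals 1 within distance $3\gamma$ of $\{\theta\in\Theta_j:|\sin\pi K\theta|\le u_3\}$;
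* $\zeta$ is supported in $[-u_2,u_2]$ and equals 1 on $[-u_1,u_1]$;
* $\chi_1(y)$ and $\chi_2(y)$ have compact support in $(0,\infty)^2$, with $\chi_2=1$ near $[y_0,R]^2$ and $\chi_1=1$ near the support of $\chi_2$.

Three parameters remain. They will be chosen in this order: a small rational $\epsilon\le\min(1/K,\,1/(8|V|))$, a large integer $N$, and a large integer $M$.

**The perturbation.** Let $\Phi_1$ and $\Phi_2$ be the time-one maps of

$$-\frac{\epsilon N}{\pi K}\,\chi_1(y)\cos\pi K\theta\qquad\text{and}\qquad\chi_2(y)\sum_{j=1}^K\psi_j(\theta)B_j(I),$$

where $B_j(I)=\gamma\,\zeta(I/(\epsilon N))\,M^{-j}\sin(M^jI)$. For large $M$ we have $|B_j'|\le2\gamma$. Both functions extend smoothly by zero to $\mathbb R^8$. Their flows fix $y,\theta_0,I_0$ and move the other coordinates at bounded speed, so they are complete. Define the rotation

$$H'=(\alpha I_0+I/N)\circ\Phi_2\circ\Phi_1.$$

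Take $N$ so large that $R/(\epsilon N)\le\min(u_1-u_0,\,u_3-u_2)$, and consider a point with $|I|\le R$. The map $\Phi_1$ keeps its angle $\theta$ and changes its action to

$$J=I-\epsilon N\chi_1(y)\sin\pi K\theta.$$

We claim that $\Phi_2$ leaves this action unchanged. If $\chi_2(y)=0$ or $|J|\ge u_2\epsilon N$, then angle and action are both stationary. Otherwise $\chi_1(y)=1$ and $|\sin\pi K\theta|\le u_3$. The angle then moves by at most $2\gamma$ inside a region where one $\psi_j$ is identically 1, so the action is again constant. Consequently

$$H'-H=I/N-\epsilon\chi_1(y)\sin\pi K\theta\qquad\text{on }D.$$

This gives (i) for small $\epsilon$ and large $N$, independently of $M$.

**The initial region in the new coordinates.** From now on we work after applying $\Phi_2\Phi_1$, and call the action $J$. The flow adds $t/N$ to $\theta$ and $\alpha t$ to $\theta_0$. It preserves

$$X=\{x\in V,\ |J|\le u_1\epsilon N\},\qquad m(X)=2u_1\epsilon|V|N\le N/4.$$

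A point of $D^*$ with angle $\theta\in\Theta_j$ is sent into $X$, with $x$ unchanged and with angle $\theta+\gamma\cos(M^jJ)$. Let $\vartheta_j(J)\in\Theta_j$ solve $\epsilon N\sin\pi K\vartheta_j=-J$. The mean value theorem gives $|\theta-\vartheta_j(J)|\le R'/(2\epsilon KN)$.

Choose an integer $\ell$ between $R'/(\epsilon K)$ and $R'/(\epsilon K)+2$, and require $N\ge\max(\ell,4)$. The image of $D^*$ is then covered by the $K$ strips

$$A^j=\Big\{(x,\theta,J)\in X:\ \operatorname{dist}(\theta,b_j(J))\le\frac{\ell}{2N}\Big\},\qquad b_j(J)=\vartheta_j(J)+\gamma\cos(M^jJ).$$

Each strip has volume $2u_1\epsilon\ell|V|\le\Gamma/K$. Let $A^j_t$ be its image at time $t$. Let $\nu_t$ be the average over $j$ of the uniform probability densities on the $A^j_t$. Then $\nu_t\ge1/\Gamma$ on $\bigcup_jA^j_t$.

**The entropy of $\nu_t$.** Restrict the given partition to $X$. Merge a tail of total volume at most 1 into one cell. Then repeatedly merge pairs of cells of volume at most $1/2$. This leaves at most $2m(X)+1\le N$ cells, each of volume at most 1. Write $\operatorname{Ent}'$ for entropy with respect to these cells, and put $\Delta=\log N-\operatorname{Ent}'\ge0$.

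Let $Z=(x,\theta,J)$ be uniform on $X$, and let $\iota$ be its merged cell. Then

$$\operatorname{Ent}(\iota)\ge\log m(X)=\log N-O(1).$$

Here and below, $O(1)$ has a computable bound that is independent of $N$, $M$, the partition and the densities.

Take $U_1,\dots,U_K$ uniform on $\{0,\dots,\ell-1\}$, independent of each other and of $Z$. Put

$$\tau_j=\big\lfloor N(\theta-b_j(J))+\ell/2\big\rfloor-U_j\pmod N.$$

Thus $\tau_j$ is a uniform choice among the $\ell$ times modulo $N$ at which $Z\in A^j_t$. It is uniform modulo $N$, and given $\tau_j=t$ the point $Z$ is uniform on $A^j_t$.

Let $M\to\infty$ with $N$ fixed. By the Riemann–Lebesgue lemma, the phases $MJ,\dots,M^KJ$ modulo $2\pi$ converge in law to independent uniform phases, independent of $(\theta,J)$. The discontinuities of the integer parts are null for the limit law, so the law of $\tau=(\tau_1,\dots,\tau_K)$ converges too.

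In the limit, given $(\theta,J,U)$, the $\tau_j$ are independent. Each is the integer part of a translate of $\gamma N\cos\varphi$, with $\varphi$ uniform. Reduction modulo $N$ loses nothing, since $\gamma<1/8$. The entropy of an integer part is at least the differential entropy, which here equals $\log(\pi\gamma N/2)$. Hence, for large $M$,

$$\operatorname{Ent}(\tau)>K\log(\gamma N).\tag{9}$$

The left side is computable and does not involve the partition, so a suitable $M$ can be found by search.

By symmetry of mutual information, subadditivity and (9),

$$\begin{aligned}
\sum_j\big[\operatorname{Ent}(\iota)-\operatorname{Ent}(\iota\mid\tau_j)\big]
&=K\log N-\sum_j\operatorname{Ent}(\tau_j\mid\iota)\\
&\le K\log N-\operatorname{Ent}(\tau\mid\iota)\\
&\le K\log(1/\gamma)+\operatorname{Ent}(\iota).
\end{aligned}$$

By concavity, the mean of $\operatorname{Ent}'(\nu_t)$ over $t$ is at least the mean of $\operatorname{Ent}(\iota\mid\tau_j)$ over $j$. Therefore

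$$\frac1N\sum_{t<N}\Delta(\nu_t)\le\frac{\log N}K+O(1).\tag{10}$$

**Passing to $\sigma_t$.** Restrict $\min(\sigma_t,k)$ to $\bigcup_jA^j_t$, and write the result as $\beta_tf_t$ with $f_t$ a probability density. Since $m(D\setminus D^*)\le k^{-2}$, we have $\beta_t\ge\beta-1/k$.

Also $\nu_t\ge\lambda f_t$, where $\lambda=\beta_t/(k\Gamma)$. Viewing $\nu_t$ as a mixture of $f_t$ and another density on $X$ gives

$$\operatorname{Ent}'(\nu_t)\le\lambda\operatorname{Ent}'(f_t)+(1-\lambda)\log N+\log2.$$

Equivalently, $\beta_t\Delta(f_t)\le k\Gamma(\Delta(\nu_t)+\log2)$. By (2),

$$\min\big(\operatorname{Ent}(\sigma_t),\log N\big)\ge\beta_t\operatorname{Ent}'(f_t)\ge\Big(\beta-\frac1k\Big)\log N-k\Gamma\big(\Delta(\nu_t)+\log2\big).$$

Average over $t$, and use (10) and $K\ge k^2\Gamma$. The result is at least $(\beta-2/k)\log N-O(1)$. This proves (ii) once $N$ exceeds a computable bound. ∎

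*Proof of Theorem 2.* Starting from the rotation $I_1$, apply Lemma 3 successively. We obtain rotations $H_k$, with flows $\phi^k_t$, and integers $N_k\ge k$ satisfying (ii) for $k=1,2,\dots$. The tolerances are chosen as follows.

Once $H_k$ is known, Gronwall's inequality lets us compute $r_k>k$ and $\delta_k>0$ with this property. For any smooth Hamiltonian within $2\delta_k$ of $H_k$ in $C^1(D_{r_k})$, the flow $\phi_t$ exists on $D_{k-1}$ for $|t|\le N_k$ and satisfies

$$\phi_tD_{k-1}\subset\phi^k_tD_k.\tag{11}$$

Take $r_k$ increasing and $\delta_k\le\delta_{k-1}/2$. Choose $H_{k+1}$ within $\delta_k$ of $H_k$ in $C^{k+1}(D_{r_k})$.

The $H_k$ and all their derivatives converge effectively on every box. The limit $H$ satisfies (11) for every $k$. In particular its flow is complete.

Let $\sigma$ be any probability density, and put $\beta_k=\int_{D_{k-1}}\min(\sigma,k)$, so that $\beta_k\to1$. By (11), property (ii) applies to $\sigma_t=\sigma\circ\phi_{-t}$ and gives

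$$\frac1{N_k}\sum_{t<N_k}\min\Big(\frac{S(t)}{\log N_k},\,1\Big)\longrightarrow1.$$

So for each $\eta>0$, the proportion of integers $t<N_k$ with $S(t)\ge(1-\eta)\log N_k$ tends to 1. This proves the assertion for $S$. The assertion for $\operatorname{Cap}$ follows from (1). ∎

## 6. Nonrecursive growth for every partition

In this section we show that the gradient bound cannot be dropped from Theorem 1 for real times. Let $BB(k)$ be the longest running time of a two-symbol Turing machine with $k$ states that halts from a blank tape. This function eventually exceeds every recursive function [13].

**Theorem 3.** *There are a computable Hamiltonian on $\mathbb R^2$ and a smooth computable admissible density with the following properties.*

*(i) For the grid, $S$ and $\operatorname{Cap}$ are bounded on every bounded time interval.*

*(ii) For every partition with $S(0)<\infty$, computable or not, and all sufficiently large $k$,*

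$$\frac1k\int_0^kS(t)\,dt\ \ge\ \frac1k\int_0^k\operatorname{Cap}(t)\,dt\ \ge\ BB(k).$$

We first build a closed track on which a square initially moves rigidly and is later sheared. Let $\chi$ be a smooth computable function of the polar angle, with values in $[0,1]$, equal to 1 for $|q|\le p$ and supported in $|q|<2p$. Put

$$u=\chi\,p+(1-\chi)\sqrt{q^2+p^2}.$$

This function is homogeneous of degree one, and it lies between $\sqrt{(q^2+p^2)/5}$ and $\sqrt{q^2+p^2}$. Let $h$ be a smooth computable function of $u$ that equals $u$ for $1\le u\le2$ and vanishes unless $1/2\le u\le3$. Then $h$ is smooth on the plane and supported in $D_7$.

For an integer $L\ge2$, consider the Hamiltonian $h(q/L,p)$ on the ring $1\le u(q/L,p)\le2$. The orbit of energy $E\in[1,2]$ encloses area $\kappa LE^2/2$, where $\kappa=2m\{u\le1\}\in[6,32]$. Its period is therefore $\kappa LE$.

Let $s$, taken modulo $\kappa LE$, be the time since crossing the positive $p$-axis. In the coordinates $(s,E)$ the area element is $ds\,dE$, and the flow adds $t$ to $s$. The ring has area $3\kappa L/2$. On the rectangle $|q|\le L$, $1\le p\le2$, we have $(s,E)=(q,p)$.

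Let $A=[0,1]\times[1,2]$, and let $A_t$ be its image at time $t$. Put $\lambda=21/\sqrt L$. Given a partition, call a cell $C$ *heavy at time $t$* if $m(C\cap A_t)>\lambda$. Let $\ell(t)$ be the area of the part of $A_t$ in cells that are not heavy.

**Lemma 4.** *For every partition, the mean of $\ell(t)$ over $[0,65L]$ is at least $1/130$.*

*Proof.* First consider the integer times $0\le t<65L$. All periods are at least $6L$, so almost every point belongs to $A_t$ for at most 12 of these times. A cell that meets the ring in area $m_C\le1$ is therefore heavy at no more than $12m_C/\lambda$ of them.

The set $X=\{0\le s<L,\ 1\le E\le2\}$ has area $L$. A point of $X$ lies in $A_t$ at both times

$$t_1=\lfloor s\rfloor,\qquad t_2=\lfloor s+\kappa LE\rfloor<65L.$$

The points with a prescribed pair $(t_1,t_2)$ have area at most $1/(\kappa L)$. Hence the points of $X$ whose cell is heavy at both times have area at most

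$$\sum_C\Big(\frac{12m_C}{\lambda}\Big)^2\frac1{\kappa L}\le\frac{144}{\lambda^2\kappa L}\cdot\frac{3\kappa L}2<\frac L2.$$

It follows that $\sum_{t<65L}\ell(t)\ge L/2$. Apply this to the partition pulled back by the flow for a time $\theta\in[0,1)$. We get $\sum_{t<65L}\ell(t+\theta)\ge L/2$. Now integrate over $\theta$. ∎

*Proof of Theorem 3.* List all pairs (Turing machine, number of steps) recursively and without repetition, so that the number of steps in the $j$th pair is at most $j$. Let $k_j$ be the number of states of the machine in that pair. Call $j$ *active* if this machine halts from a blank tape after exactly the listed number of steps. This is decidable.

Put $\eta_j=\exp(-4^j)$, and choose a recursive sequence of integers $L_j$ with $\log L_j\ge10^4\,4^j/\eta_j$. Let $\Lambda_j=65L_j/k_j$ if $j$ is active, and $\Lambda_j=0$ otherwise. Let $g$ be a smooth computable probability density supported in $A$, with $g\ge1$ on all of $A$ except a set of area at most $1/520$. Define

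$$H=\sum_{j\ge1}\Lambda_j\,h(q/L_j,\ p-16j),\qquad\rho=\sum_{j\ge1}2^{-j}g(q,\ p-16j).$$

The terms of $H$ have compact supports in disjoint horizontal strips, so $H$ is a computable Hamiltonian. The density $\rho$ is admissible. It gives mass $2^{-j}$ to the grid square $A^{(j)}=A+(0,16j)$.

(i) The square $A^{(j)}$ always stays within a fixed set of $196L_j$ grid squares. If $j$ is inactive, or if $|t|\le k_j/130$, it has only been translated horizontally and occupies at most two squares. Given $T$, only finitely many active $j$ have $k_j<130T$, because each machine gives at most one active index. Conditioning on $j$ shows that, for $|t|\le T$,

$$\operatorname{Cap}(t)\le S(t)\le\sum_j2^{-j}(j+1)\log2+\sum_{j\text{ active},\ k_j<130T}2^{-j}\log(196L_j)<\infty.$$

(ii) Fix a partition with $S(0)=\int\rho\log(1/\bar\rho)<\infty$. For an active $j$, let

$$G=\{z\in A^{(j)}:\ \rho(z)\ge2^{-j},\ \bar\rho(z)\ge\eta_j\}.$$

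Since $\bar\rho\le1$, Markov's inequality gives $m(A^{(j)}\setminus G)\le1/520+2^{-j}S(0)$. For large $j$ this is at most $1/260$.

For either choice of $\sigma$ we have $\sigma\ge\eta_j1_G$. Moreover, $G$ meets at most $1/\eta_j$ cells. Let $Z$ be uniform on $G$. The conditional form of (2) gives

$$\operatorname{Cap}(t)\ge\eta_j\Big[m(G)\operatorname{Ent}\big(\iota(\phi_tZ)\big)-4^j\Big].$$

Use the notation of Lemma 4 on the $j$th track, where $L=L_j$ and time runs $\Lambda_j$ times faster. A cell that is not heavy contains $\phi_tZ$ with probability at most $2\lambda$. Such cells cover a part of $\phi_tG$ of area at least $\ell(\Lambda_jt)-1/260$. Hence

$$m(G)\operatorname{Ent}\big(\iota(\phi_tZ)\big)\ge\Big(\ell(\Lambda_jt)-\frac1{260}\Big)\log\frac{\sqrt{L_j}}{42}.$$

Since $\Lambda_jk_j=65L_j$, Lemma 4 yields

$$\frac1{k_j}\int_0^{k_j}\operatorname{Cap}(t)\,dt\ge\eta_j\Big[\frac1{260}\log\frac{\sqrt{L_j}}{42}-4^j\Big]\ge j$$

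for all large active $j$. For each $k$, a longest-running halting machine with $k$ states supplies an active $j$ with $k_j=k$ and $j\ge BB(k)$. Together with (1), this proves (ii). ∎

A computable function of real time has a recursive bound on the intervals $[0,k]$. So for this system no partition with finite initial entropy makes $S$ or $\operatorname{Cap}$ computable. Theorem 1 nevertheless applies to it at integer times.

## 7. Summary

For computable Hamiltonians and admissible densities observed at integer times, noncomputability of entropy and capacity is an effect of the coordinates. So is any growth beyond $\log t+O(1)$. One computable canonical transformation, depending only on the Hamiltonian, removes both, although its cells in general have unbounded diameters. The remaining logarithm, with coefficient 1, is unavoidable for a system with four degrees of freedom. In continuous time the upper bound persists when $\nabla H$ is polynomially bounded. Without that assumption, one degree of freedom suffices for growth beyond every recursive function in all partitions of finite initial entropy.
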